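# A Short Proof of the Guarantees of Evolutionary Algorithms for Submodular Functions under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Friedrich and Neumann (2015) proved that the (1+1) EA finds a $1/(k+1/p+\varepsilon)$-approximation for a non-negative monotone submodular function under $k\ge2$ matroid constraints, in expected polynomial time for fixed $k$, $p$, and $\varepsilon$. Their proof quotes a local search theorem of Lee, Sviridenko, and Vondrák, which contains most of the difficulty. We give a short proof that uses only the basic properties of matroids. One extremal choice of weights replaces the decomposition into feasible paths and cycles, and a short induction replaces the generalized Rota exchange theorem. The argument also lowers the bound on the expected time from $\mathcal O(\frac1\varepsilon n^{2p(k+1)+1}k\log n)$ to $\mathcal O(n^{p(k+1)+1}\log(2+k/\varepsilon))$. One further inequality yields both of their theorems on the GSEMO and non-negative symmetric submodular functions, again with smaller time bounds.

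**Keywords**

Submodular functions, matroid intersection, local search, weight splitting, approximation, runtime, theory.

## 1 Introduction

An elitist evolutionary algorithm progresses quickly when every poor solution has a noticeably better one a few bit flips away. For submodular functions under several matroid constraints, the existence of such a neighbor is far from obvious. Two swaps that are feasible separately need not be feasible together, and the value of an element depends on the other elements chosen. This article gives an elementary proof that the neighbor exists.

Let $X$ be a ground set of size $n\ge 2$, and let $M_1,\dots,M_k$ be matroids on $X$. A set is *feasible* if it is independent in all of them. The task is to maximize $f\colon 2^X\to\mathbb R_{\ge0}$ over the feasible sets. Throughout, $f$ is non-negative and submodular, with $f(\emptyset)=0$. We use the following terms.

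- *Submodular:* $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq X$.
- *Monotone:* $A\subseteq B$ implies $f(A)\le f(B)$.
- *Symmetric:* every set has the same value as its complement.
- *$\alpha$-approximation:* a feasible set of value at least $\alpha\cdot\mathrm{OPT}$, where $\mathrm{OPT}$ is the optimal value.

Friedrich and Neumann (2015) proved four upper bounds in this setting. Our main target is their Theorem 3, on the (1+1) EA and monotone functions under $k$ matroids. We prove the following statements, where $p\ge1$ is an integer and $\varepsilon>0$.

- For monotone $f$ and $k\ge2$, the (1+1) EA finds a $1/(k+1/p+\varepsilon)$-approximation in expected time $\mathcal O(n^{p(k+1)+1}\log(2+k/\varepsilon))$ (Corollary 1). This implies their Theorem 3.
- For symmetric $f$, the GSEMO finds a $1/((1+\varepsilon)(k+1+1/p))$-approximation in expected time $\mathcal O(n^{p(k+1)+2}\log(2+1/\varepsilon))$, provided that $k\ge2$ or $k=p=1$ (Theorem 3). This implies their Theorems 4 and 5.
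- For monotone $f$ and a cardinality bound $r$, the GSEMO finds a $(1-1/e)$-approximation in expected time $\mathcal O(n^2(\log n+r))$ (Theorem 1). This is their Theorem 2. Its known proof is already short, and we include it only for completeness.

The existing proof of the main result rests on Lee et al. (2010). They cover the difference of two solutions uniformly by feasible paths and cycles of an exchange digraph, which they obtain by repeated splitting. They cut these into short pieces and handle the remaining $k-2$ matroids by a generalization of Rota's exchange property, derived from matroid union. Covering inequalities for submodular functions then combine all the resulting exchanges. Chekuri et al. (2026) recently gave a simpler way to break a cycle into feasible exchanges, based on the matroid intersection polytope.

We keep two ideas of Lee et al. (2010): two matroids receive special treatment, and long paths are cut into short pieces. However, we pass to linear weights at the outset, so that a *single* good path or cycle is enough. We find it by splitting the weights between the two matroids in an extremal way and then always taking the best next element. This rule makes every part of the path feasible automatically. The proof needs no decomposition, no exchange bijection, and no matroid union or intersection theorem. It also needs no initial phase to reach the value $\mathrm{OPT}/n$.

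Several tools are classical. Weight splitting is due to Frank (1981), and following best successors is familiar from policy iteration (Howard, 1960). Our ordering of swaps is the triangular form of a lemma of Krogdahl (1977). Lemma 3 is a weighted relative of the multiple exchange theorem of Greene and Magnanti (1975). The linear weights are the greedy vector of Edmonds (1970), and similar weights appear in the local search analyses of Ward (2012), Feldman and Ward (2026), and Singer and Thiery (2026). The last two papers obtain better ratios for large $k$, using purpose-built algorithms. For symmetric functions and one matroid, Friedrich et al. (2018) already improved the original runtime bound, using a (1+1) EA.

Section 2 describes the algorithms, and Section 3 treats the uniform constraint. Section 4 contains the new proof. Section 5 applies it to symmetric functions, and Section 6 lists open problems.

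## 2 Preliminaries

### 2.1 Submodular Functions and Matroids

We identify bit strings with subsets of $X$. We write $S+e$ and $S-e$ for adding and deleting an element, and $w(A)=\sum_{e\in A}w(e)$ for a weight function $w$. Submodularity says that the marginal value $f(S+e)-f(S)$ of $e\notin S$ cannot increase when $S$ grows.

We use only the following textbook facts about matroids (Schrijver, 2003, ch. 39).

- *Circuits.* If $I$ is independent and $I+e$ is dependent, then $I+e$ contains exactly one circuit, that is, one minimal dependent set. Deleting any element of this circuit restores independence.
- *Contraction.* For an independent set $J$ of $M$, the sets $I\subseteq X\setminus J$ with $I\cup J$ independent form a matroid $M/J$.
- *Extension and truncation.* A matroid remains a matroid if we add new elements that lie in no circuit, or if we declare all sets above a given size dependent.

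### 2.2 Algorithms

Both algorithms start from a uniformly random set and *mutate* a set by flipping each bit independently with probability $1/n$. A specified set at Hamming distance $d\ge1$ is thus produced with probability at least $1/(en^d)$. Time is the number of mutations.

The *(1+1) EA* stores one set and replaces it by its offspring if the offspring is at least as good. Let $r_j$ be the rank function of $M_j$, and let $v(S)=\sum_{j=1}^k(|S|-r_j(S))$, which is zero exactly for feasible sets. Here $T$ is *at least as good* as $S$ if $v(T)<v(S)$, or if $v(T)=v(S)$ and $f(T)\ge f(S)$.

For the *GSEMO*, let $z(S)=f(S)$ if $S$ is feasible and $z(S)=-1$ otherwise. Here $T$ is *at least as good* as $S$ if $z(T)\ge z(S)$ and $|T|\le|S|$. The algorithm mutates a uniformly chosen member of its population. The offspring is rejected if some member is strictly better. Otherwise it is inserted, and all other members that it is at least as good as are deleted. The population therefore has at most one set of each size.

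Let $\mu$ be the resulting bound on the population size: $\mu=1$ for the (1+1) EA and $\mu=n+1$ for the GSEMO. A family of sets is *upward closed* if, with any set, it contains all sets that are at least as good. All our time bounds come from the fitness level method (Wegener, 2002) in the following form.

**LEMMA 1:** *Let $U_0,\dots,U_N$ be upward closed. Suppose that every set in $U_i\setminus U_{i+1}$ mutates into $U_{i+1}$ with probability at least $q_i>0$. A population that meets $U_0$ then meets $U_N$ after expected time at most $\mu\sum_{i=0}^{N-1}1/q_i$.*

PROOF: A set is discarded only if one that is at least as good is kept. So a population that meets $U_i$ does so forever. From then on, until it meets $U_{i+1}$, each iteration makes it do so with probability at least $q_i/\mu$. □

The next lemma is known (Reichel and Skutella, 2010; Friedrich and Neumann, 2015).

**LEMMA 2:** *The (1+1) EA finds a feasible set in expected time $\mathcal O(kn^2)$. The GSEMO finds $\emptyset$ in expected time $\mathcal O(n^2\log n)$.*

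PROOF: We apply Lemma 1. For the (1+1) EA, take $U_i=\{S: v(S)\le kn-i\}$ and $N=kn$. An infeasible set contains a circuit of some $M_j$. Deleting an element of that circuit lowers the $j$th term of $v$ and raises no other term, so $q_i=1/(en)$ is valid. For the GSEMO, take $U_i=\{S:|S|\le n-i\}$, $N=n$, and $q_i=(n-i)/(en)$. □

## 3 Monotone Submodular Functions with a Uniform Constraint

In this section, the feasible sets are those of size at most $r$, where $r\ge1$. The proof is the greedy analysis of Nemhauser et al. (1978), as adapted by Friedrich and Neumann (2015) and Qian et al. (2015).

**THEOREM 1:** *For monotone $f$ and a uniform constraint of size $r$, the GSEMO finds a $(1-1/e)$-approximation in expected time $\mathcal O(n^2(\log n+r))$.*

PROOF: For $0\le i\le r$, let $U_i$ consist of the sets $S$ with $|S|\le i$ and $\mathrm{OPT}-f(S)\le(1-1/r)^i\,\mathrm{OPT}$. These families are upward closed, $U_0$ contains $\emptyset$, and every member of $U_r$ is a $(1-1/e)$-approximation.

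Let $C$ be optimal and $S\in U_i\setminus U_{i+1}$. Then
$$0<\mathrm{OPT}-f(S)\le f(S\cup C)-f(S)\le\sum_{c\in C\setminus S}\big(f(S+c)-f(S)\big).$$
The sum has at most $r$ terms, so $S+c\in U_{i+1}$ for some $c$. Lemmas 1 and 2, with $q_i=1/(en)$, give the bound. □

## 4 Monotone Submodular Functions under Matroid Constraints

From now on we assume
$$k\ge2\text{ and }p\ge1,\quad\text{or}\quad k=p=1,\qquad\text{and we put }\lambda=k-1+1/p\ \ge 1.$$
We first find a small profitable exchange for linear weights and then transfer it to $f$.

### 4.1 Exchanges for Linear Weights

In a single matroid, each new element can be given a fixed price that pays for the deletions it causes.

**LEMMA 3:** *Let $S$ and $C$ be disjoint independent sets of a matroid $M$, and let $w\colon S\to\mathbb R_{\ge0}$. There are prices $\pi\colon C\to\mathbb R_{\ge0}$ with $\pi(C)\le w(S)$ and the following property. For every $A\subseteq C$, there is $B\subseteq S$ such that $(S\setminus B)\cup A$ is independent, $|B|\le|A|$, and $w(B)\le\pi(A)$.*

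PROOF: We use induction on $|S|$. For $S=\emptyset$, take $\pi=0$. Otherwise let $s$ be a heaviest element of $S$. If $C+s$ is independent, put $C'=C$. If not, choose $c\in C$ on the circuit in $C+s$, and put $C'=C-c$ and $\pi(c)=w(s)$. Both $S-s$ and $C'$ are independent in $M/\{s\}$, and we price $C'$ by induction. Then $\pi(C)\le w(S)$.

Given $A$, the induction hypothesis for $A\cap C'$ provides $B\subseteq S-s$ such that $(S\setminus B)\cup(A\cap C')$ is independent in $M$. If $A\subseteq C'$, we are done. Otherwise we also insert $c$. If this creates a circuit, the circuit is not contained in the independent set $A$, so it has an element in $S\setminus B$. Add that element to $B$. Its weight is at most $w(s)=\pi(c)$. □

The next lemma is the core of the proof. It finds a profitable path or cycle on which two arbitrary matroids behave like the two sides of a bipartite matching problem.

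**LEMMA 4:** *Let $S$ be a basis of both $M_1$ and $M_2$, and let $C$ be disjoint from $S$ and independent in both. Let $w\colon S\cup C\to\mathbb R$ be non-negative on $S$, with $w(C)>\gamma\,w(S)$ for some $\gamma>0$. Then there is a sequence*
$$s_0,c_1,s_1,\dots,c_t,s_t\qquad(t\ge1,\ s_i\in S,\ c_i\in C),$$
*with distinct terms except that possibly $s_t=s_0$, which has the following properties. Write $Z=\{c_1,\dots,c_t\}$ and $N(A)=\bigcup_{c_i\in A}\{s_{i-1},s_i\}$ for $A\subseteq Z$. Then*

*(a) $w(Z)\ge\gamma\,w(N(Z))$;*

*(b) $(S\setminus N(A))\cup A$ is independent in $M_1$ and $M_2$ for every $A\subseteq Z$.*

PROOF: For $c\in C$, let $K_j(c)$ be the set of elements of $S$ on the $M_j$-circuit in $S+c$. It is nonempty because $\{c\}$ is independent. To insert $c$, one must delete an element of $K_j(c)$. So Lemma 3, applied to the singletons $A=\{c\}$, gives
$$\sum_{c\in C}\ \min_{s\in K_j(c)}u(s)\le u(S)\qquad\text{for every }u\colon S\to\mathbb R_{\ge0}.\tag{1}$$

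*Splitting the weights.* Consider pairs of non-negative functions $w_1,w_2$ on $S$ with $w_1+w_2=\gamma w$. Define the *surplus* of $c\in C$ by
$$\sigma(c)=w(c)-\min_{s\in K_1(c)}w_1(s).$$
Say that $c$ *supports* $s$ if $s\in K_2(c)$ and $\sigma(c)\ge w_2(s)$. Call the pair *admissible* if every $s\in S$ is supported or has $w_2(s)=0$. The admissible pairs form a closed and bounded set that contains $(\gamma w,0)$. Fix one that maximizes $w_2(S)$.

By (1),
$$\sum_{c\in C}\Big(\sigma(c)-\min_{s\in K_2(c)}w_2(s)\Big)\ge w(C)-w_1(S)-w_2(S)>0.$$
Hence there are $c\in C$ and $s_0\in K_2(c)$ with $\sigma(c)>w_2(s_0)$. We must have $w_1(s_0)=0$. Otherwise we could move a small amount from $w_1(s_0)$ to $w_2(s_0)$. No surplus would decrease and $c$ would still support $s_0$, so the pair would stay admissible, contrary to maximality.

*Following the best choices.* Order $S$ by nondecreasing $w_1$ and $C$ by nonincreasing $\sigma$, breaking ties once and for all. For $i=1,2,\dots$, let

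- $c_i$ be the first element of $C$ with $s_{i-1}\in K_2(c_i)$, and
- $s_i$ be the first element of $K_1(c_i)$.

Stop at the first $t\ge1$ for which $s_t$ has occurred before or $w_2(s_t)=0$. Each of $s_0,\dots,s_{t-1}$ is supported. Hence $c_i$ exists and supports $s_{i-1}$, which means
$$w(c_i)\ge w_2(s_{i-1})+w_1(s_i).\tag{2}$$
If $s_t$ has occurred before, discard the terms preceding its first occurrence and renumber, so that $s_t=s_0$. Otherwise we have $w_1(s_0)=w_2(s_t)=0$. In both cases $s_1,\dots,s_t$ are distinct. So are $c_1,\dots,c_t$, because $c_i$ determines $s_i$. In both cases the right-hand sides of (2) add up to $\gamma\,w(N(Z))$. This proves (a).

*Feasibility.* Starting from $S$, we insert the elements $c\in A$ one at a time, each in exchange for an element of $K_j(c)$. Such a swap preserves independence in $M_j$ if all of $K_j(c)$ is still present. It therefore suffices to order the swaps so that none deletes an element from the circuit of a later one.

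In $M_1$, insert $c_i$ and delete $s_i$, following the order of $S$. If $s_i$ precedes $s_l$, then $s_i\notin K_1(c_l)$ by the choice of $s_l$.

In $M_2$, insert $c_i$ and delete $s_{i-1}$, following the reverse order of $C$. If $c_l$ precedes $c_i$, then $s_{i-1}\notin K_2(c_l)$ by the choice of $c_i$.

Both resulting independent sets contain $(S\setminus N(A))\cup A$, which proves (b). □

We now take a short piece of this sequence and pay for the other matroids with Lemma 3.

**LEMMA 5:** *Let $S$ and $C$ be disjoint and independent in $M_1,\dots,M_k$. Let $w\colon S\cup C\to\mathbb R$ be non-negative on $S$, with $w(C)>\lambda\,w(S)$. Then there are $A\subseteq C$ and $B\subseteq S$ such that $(S\setminus B)\cup A$ is independent in all $k$ matroids and*
$$1\le|A|\le p,\qquad |B|\le kp,\qquad w(A)\ge w(B).$$

PROOF: If $k=p=1$, the prices of Lemma 3 satisfy $\pi(C)<w(C)$. Take $A=\{c\}$ with $\pi(c)<w(c)$, and the corresponding $B$.

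Now let $k\ge2$. We may assume that $S$ is a basis of every $M_j$. To arrange this, add to $S$ a set of $|C|$ new elements of weight zero that lie in no circuit, and truncate every matroid to the size of the enlarged $S$. The set $C$ stays independent, and the new elements can be dropped from $B$ at the end.

For $3\le j\le k$, let $\pi_j$ be the prices of Lemma 3 for $M_j$. Put $w'=w$ on $S$ and $w'=w-\sum_{j\ge3}\pi_j$ on $C$. Then
$$w'(C)\ge w(C)-(k-2)\,w(S)>(1+1/p)\,w(S),$$
so Lemma 4 applies to $w'$ with $\gamma=1+1/p$.

We claim that some $A\subseteq Z$ with $1\le|A|\le p$ satisfies $w'(A)\ge w(N(A))$. If $t\le p$, take $A=Z$. Otherwise place $c_1,\dots,c_t$ on a circle and consider the $t$ sets $A$ of $p$ consecutive elements. Each $c_i$ lies in $p$ of them. Each $s\in N(Z)$ is adjacent in the sequence either to one $c_i$ or to two that are consecutive on the circle. Thus $s\in N(A)$ for at most $p+1$ of these sets. By (a),
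$$\sum_A\big(w'(A)-w(N(A))\big)\ge p\,w'(Z)-(p+1)\,w(N(Z))\ge0,$$
and the claim follows.

For this $A$, let $B_j$ be the set given by Lemma 3 for $M_j$, and put $B=N(A)\cup B_3\cup\dots\cup B_k$. By (b) and Lemma 3, $(S\setminus B)\cup A$ is independent in every matroid. Moreover, $|B|\le2p+(k-2)p=kp$ and
$$w(B)\le w'(A)+\sum_{j\ge3}\pi_j(A)=w(A).\qquad\square$$

### 4.2 Upper Bound for the (1+1) EA and the GSEMO

The next lemma is a quantitative form of the local optimality inequality of Lee et al. (2010). It does not require monotonicity.

**LEMMA 6:** *Let $S$ and $C$ be feasible, and suppose that*
$$\Delta:=f(S\cup C)+\lambda f(S\cap C)-(\lambda+1)f(S)>0.$$
*Then some feasible $T$ within Hamming distance $p(k+1)$ of $S$ has $f(T)\ge f(S)+\Delta/((\lambda+1)n)$.*

PROOF: List $S\cup C$ as $e_1,e_2,\dots$, starting with $S\cap C$, continuing with $S\setminus C$, and ending with $C\setminus S$. Put
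$$w(e_i)=f(\{e_1,\dots,e_i\})-f(\{e_1,\dots,e_{i-1}\}).$$
If we build any $T\subseteq S\cup C$ in this order, each of its elements $e$ contributes at least $w(e)$, by submodularity. Hence $f(T)\ge w(T)$, with equality for the initial segments $S\cap C$, $S$, and $S\cup C$. In particular, $\Delta=w(C\setminus S)-\lambda\,w(S\setminus C)$.

Let $\delta=\Delta/((\lambda+1)n)$. If $w(s)\le-\delta$ for some $s\in S\setminus C$, take $T=S-s$. Otherwise put $u=w+\delta$ on $S\setminus C$ and $u=w-\delta$ on $C\setminus S$. Then $u$ is positive on $S\setminus C$, and
$$u(C\setminus S)-\lambda\,u(S\setminus C)\ge\Delta-\lambda n\delta>0.$$
Apply Lemma 5 to $u$ and the sets $S\setminus C$ and $C\setminus S$ in the matroids $M_j/(S\cap C)$. It gives a feasible set $T=(S\setminus B)\cup A$ with $|A|+|B|\le p(k+1)$, $A\ne\emptyset$, and $u(A)\ge u(B)$. Therefore
$$f(T)\ge w(T)=f(S)+w(A)-w(B)\ge f(S)+\delta(|A|+|B|)\ge f(S)+\delta.\qquad\square$$

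**THEOREM 2:** *Let $k\ge2$ and $p\ge1$, or $k=p=1$, and let $\varepsilon>0$. For monotone $f$ under $k$ matroid constraints, the (1+1) EA and the GSEMO find a $1/((1+\varepsilon)(k+1/p))$-approximation in expected time $\mathcal O(\mu\,n^{p(k+1)+1}\log(2+1/\varepsilon))$, where $\mu=1$ and $\mu=n+1$, respectively.*

PROOF: Let $C$ be optimal and $\rho=\lambda+1=k+1/p$. By monotonicity and non-negativity, every feasible $S$ satisfies
$$\Delta\ge\mathrm{OPT}-\rho f(S).\tag{3}$$
The rest of the proof uses only (3) and $\rho\ge\lambda+1$.

Define the *gap* of $S$ as $\mathrm{OPT}/\rho-f(S)$. By (3) and Lemma 6, every feasible set with a positive gap is within distance $p(k+1)$ of a feasible set whose gap is at most $1-1/n$ times as large.

Let $U_i$ be the family of feasible sets with gap at most $(1-1/n)^i\,\mathrm{OPT}/\rho$. These families are upward closed for both algorithms, and $U_0$ contains every feasible set. A set in $U_i\setminus U_{i+1}$ has a positive gap, so Lemma 1 applies with $q_i=1/(en^{p(k+1)})$.

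For $N=\lceil n\ln(1+1/\varepsilon)\rceil$, we have $(1-1/n)^N\le\varepsilon/(1+\varepsilon)$. Every member of $U_N$ thus has value at least $\mathrm{OPT}/((1+\varepsilon)\rho)$. The expected time from $U_0$ to $U_N$ is at most $e\mu N n^{p(k+1)}$. The time to reach $U_0$, given by Lemma 2, is also within the stated bound, since $k\le n^k$. □

Replacing $\varepsilon$ by $\varepsilon/(k+1/p)$ gives our main result.

**COROLLARY 1:** *For integers $k\ge2$ and $p\ge1$, real $\varepsilon>0$, and monotone $f$ under $k$ matroid constraints, the (1+1) EA finds a $1/(k+1/p+\varepsilon)$-approximation in expected time $\mathcal O(n^{p(k+1)+1}\log(2+k/\varepsilon))$.*

For $\varepsilon\le1$, we have $\log(2+k/\varepsilon)=\mathcal O(k/\varepsilon)$, and any larger constant $\varepsilon$ is covered by the case $\varepsilon=1$. So the corollary implies the bound $\mathcal O(\frac1\varepsilon n^{2p(k+1)+1}k\log n)$ in Theorem 3 of Friedrich and Neumann (2015).

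## 5 Symmetric Submodular Functions under Matroid Constraints

Monotonicity entered Section 4 only through (3). For symmetric functions, we replace it by a complementation argument, as in Lee et al. (2009) and Friedrich and Neumann (2015).

**THEOREM 3:** *Let $k\ge2$ and $p\ge1$, or $k=p=1$, and let $\varepsilon>0$. For symmetric $f$ under $k$ matroid constraints, the (1+1) EA and the GSEMO find a $1/((1+\varepsilon)(k+1+1/p))$-approximation in expected time $\mathcal O(\mu\,n^{p(k+1)+1}\log(2+1/\varepsilon))$, where $\mu=1$ and $\mu=n+1$, respectively.*

PROOF: Let $C$ be optimal and $S$ feasible. Symmetry, non-negativity, and two applications of submodularity give
$$
\begin{aligned}
f(S)+f(S\cup C)+f(S\cap C)&=f(X\setminus S)+f(S\cup C)+f(S\cap C)\\
&\ge f(C\setminus S)+f(S\cap C)\ \ge\ f(C).
\end{aligned}
$$
Since $\lambda\ge1$, it follows that $\Delta\ge\mathrm{OPT}-(\lambda+2)f(S)$. So (3) holds with $\rho=\lambda+2=k+1+1/p$, and the rest of the proof of Theorem 2 applies unchanged. □

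For the GSEMO and $k\ge2$, this implies Theorem 5 of Friedrich and Neumann (2015), whose bound is $\mathcal O(\frac1\varepsilon n^{2p(k+1)+2}k\log n)$. The choice $p=1$ implies their Theorem 4, whose bound is $\mathcal O(\frac1\varepsilon n^{k+6}\log n)$.

**COROLLARY 2:** *For $k\ge1$, $\varepsilon>0$, and symmetric $f$ under $k$ matroid constraints, the GSEMO finds a $1/((k+2)(1+\varepsilon))$-approximation in expected time $\mathcal O(n^{k+3}\log(2+1/\varepsilon))$.*

## 6 Discussion and Open Problems

All three guarantees of Friedrich and Neumann (2015) for general matroid constraints follow from one statement about linear weights, Lemma 5. Its proof consists of an induction, an extremal choice, and an averaging step. We have not revisited their lower bound example for the (1+1) EA. Some questions remain.

- Our time bounds wait for one particular mutation at each level. Can the exponent be lowered by showing that there are many improving exchanges?
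- Lemma 6 holds for functions that are neither monotone nor symmetric, but it then compares $S$ with $S\cup C$ and $S\cap C$ rather than with $C$. What is the smallest change to the algorithms that turns this into an approximation guarantee?
- Can a simple evolutionary algorithm match the ratio that Singer and Thiery (2026) obtain for monotone functions and large $k$?
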